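\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\F}{\mathbb F}
\newcommand{\Fb}{\overline F}
\newcommand{\eqdef}{\triangleq}
\newcommand{\T}{\intercal}
\newcommand{\bch}{\mathrm{BCH}}
\newcommand{\bfa}{\bm a}
\newcommand{\bfb}{\bm b}
\newcommand{\bft}{\bm t}
\newcommand{\bzero}{\bm 0}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\PP}{\mathrm P}
\DeclareMathOperator{\tr}{Tr}

\title[The second generalized covering radius of $\bch(3,m)$]
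{A Short Proof That $\bch(3,m)$ Has Second Generalized Covering Radius
Eight for $m=5$ and $m\geq17$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{94B15, 11T71, 11G20}
\keywords{generalized covering radius, BCH codes, curves over finite
fields, unramified covers}

\begin{document}

\begin{abstract}
Essayag and Zabokritskiy showed that the binary primitive
triple-error-correcting BCH code of length \(2^m-1\) has second
generalized covering radius eight for \(m\geq5\), using algebra for
\(m\geq17\) and a computer for \(5\leq m\leq16\).  We give a short,
self-contained, computer-free proof for \(m\geq17\) and for \(m=5\).  For
\(m\geq8\) we reduce the theorem to an intersection property of three
translates of one set, using a published coset count when \(m=8,9\).
The cases \(6\leq m\leq16\) still depend on the original computation.
\end{abstract}

\maketitle

\section{Introduction}

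A linear code has covering radius at most \(r\) when each syndrome is a
combination of \(r\) parity-check columns.  The generalized covering radii
of Elimelech, Firer, and Schwartz~\cite{EFS} ask one set of columns to
serve several syndromes.

\begin{definition}
Let \(C\) be a binary linear code with a full-rank parity-check matrix.
Its \(t\)-th generalized covering radius \(R_t(C)\) is the least \(r\)
such that any \(t\) syndromes lie in the binary span of some set of at
most \(r\) columns.
\end{definition}

Throughout, \(m\geq5\), \(q\eqdef2^m\), and \(F\eqdef\F_q\).  The code
\(C_m\eqdef\bch(3,m)\) has parity-check columns
\[
        h(x)\eqdef(x,x^3,x^5),\qquad x\in F^*,
\]
and their binary span is the whole syndrome space \(F^3\).

The equality \(R_1(C_m)=5\) is classical~\cite{HB,AM,Hel}.  Yohananov and
Schwartz~\cite{YS} proved \(R_2(C_m)\geq8\).  \"Ozbudak and
\"Ozt\"urk~\cite{OO} showed, for large \(m\), that nine columns suffice
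for two syndromes with zero first coordinate.  Essayag and
Zabokritskiy~\cite{EZ} then established
\begin{equation}
\label{eq:EZ}
        R_2(C_m)=8\qquad(m\geq5).
\end{equation}
They check \(5\leq m\leq16\) by computer.  For \(m\geq17\) they combine
the classification of cosets of weight five~\cite{CHZ} with point counts
on curves of genus \(181\), \(127\), or \(109\), depending on the
syndromes, and they need an extra argument at \(m=17\).

Later papers treat any number of errors over large
fields~\cite{BZ,XYZ}.  The argument of Xiong, Yip, and Zullo~\cite{XYZ}
is short, but it rests on an explicit Lang--Weil estimate and gives
\eqref{eq:EZ} only for \(m\geq33\), far above the computed range.

Our proof is organized around the sets
\[
        \cZ\eqdef\{0\}\times F^2,\qquad
        \cT\eqdef\{h(u)+h(v)+h(u+v):u,v\in F\}\subseteq\cZ,
\]
where \(h(0)=\bzero\), and the following property:
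\[
        \PP(m):\qquad
        \cT\cap(\cT+\bfa)\cap(\cT+\bfb)\neq\varnothing
        \quad\text{whenever }\
        \bfa,\ \bfb,\ \bfa+\bfb\in\cZ\setminus\cT.
\]

\begin{theorem}
\label{thm:main}\leavevmode
\begin{enumerate}
\item If \(m=5\) or \(m\geq17\), then \(R_2(C_m)=8\).
\item If \(m\geq8\), then \(R_2(C_m)=8\) if and only if \(\PP(m)\) holds.
\end{enumerate}
\end{theorem}

The proof uses no result of~\cite{EZ}.  For \(m=8,9\), part~(2) quotes the
coset distribution of \(C_m\) from~\cite{CHZ}.  Otherwise we need only the
BCH bound, normal forms of binary symmetric matrices, and standard facts
about curves.  In particular, part~(1) does not assume \(R_1(C_m)=5\).

Theorem~\ref{thm:main} falls short of an independent proof of
\eqref{eq:EZ} for all \(m\).  It replaces the whole theoretical argument
of~\cite[Sections~2--3 and Appendix~A]{EZ} and the computation at \(m=5\).
To obtain \eqref{eq:EZ} for \(6\leq m\leq16\) one must still quote the
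computer verification of~\cite{EZ}, which we have neither replaced nor
rerun.

The plan of sharing two columns and splitting several cubics at once is
taken from~\cite{EZ}, which builds on~\cite{YS}.  The property \(\PP(m)\)
is implicit in the completion signatures of~\cite[Appendix~B]{EZ}.  The
main change here is the choice of curve.  Instead of fixing a shared
column, we look for a point \((0,e,x)\) of the triple intersection with
\(e\) fixed.  This gives three cubics that are linear in \(x\) and have
constant discriminant.  Their splitting cover is an unramified cover of
degree \(27\) of a curve of genus at most seven.  Its genus is therefore
at most \(163\), and one application of Hasse--Weil handles every
\(m\geq17\).  Splitting a pencil of locator polynomials is an older
device; see~\cite{Cohen} and~\cite[Proposition~3.5]{BZ}.  Separating
splitting fields by their quadratic subfields is also done
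in~\cite{EZ,BZ}.

Section~\ref{sec:prelim} reduces the problem to \(\PP(m)\), and
Section~\ref{sec:large} proves \(\PP(m)\) for \(m\geq17\).
Section~\ref{sec:finite} treats the small fields, and
Section~\ref{sec:end} assembles the proof.

\section{Preliminaries and the structural reduction}
\label{sec:prelim}

A \emph{sum of \(k\) columns} is an expression \(h(x_1)+\cdots+h(x_k)\)
whose \emph{locators} \(x_i\) lie in \(F\); zero and repeated locators are
allowed.  Let \(\ell(\bfa)\) be the least \(k\) for which \(\bfa\) is such
a sum, and let \(d_2(\bfa,\bfb)\) be the least number of columns whose
span contains \(\bfa\) and \(\bfb\).  Then \(R_2(C_m)\) is the maximum of
\(d_2\), and \(d_2(\bfa,\bfb)\leq\ell(\bfa)+\ell(\bfb)\).  Any two of
\(\bfa,\bfb,\bfa+\bfb\) give the same value of \(d_2\).  We write \(\tr\)
for the absolute trace of \(F\), and \(\Fb\) for an algebraic closure.

Besides Riemann--Hurwitz, we use three facts about function fields.
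\begin{enumerate}
\item[(F1)] A function field of genus \(g\) with full constant field \(F\)
has \(N\) rational places, where \(|N-q-1|\leq2g\sqrt q\)
\cite[Theorem~5.2.3]{Sti}.
\item[(F2)] If \(R\in\Fb(x)\) is nonconstant and its poles have odd orders
\(n_1,\ldots,n_k\), then \(z^2+z=R\) defines a quadratic extension of
\(\Fb(x)\), ramified at these poles, with \(2g=\sum_j(n_j+1)-2\)
\cite[Proposition~3.7.8]{Sti}.
\item[(F3)] The genus of an elementary abelian \(2\)-extension of
\(\Fb(x)\) is the sum of the genera of its quadratic
subextensions~\cite{GS}.
\end{enumerate}
For \(R\in F(x)\) as in (F2), the first two facts give Weil's bound
\begin{equation}
\label{eq:weil}
        \Bigl|\sum_{x\in\mathbb P^1(F),\ R(x)\neq\infty}
        (-1)^{\tr R(x)}\Bigr|
        \leq\Bigl(\sum_j(n_j+1)-2\Bigr)\sqrt q.
\end{equation}

\subsection{Sums of three and four columns}

Put
\[
        u\wedge v\eqdef h(u)+h(v)+h(u+v)=(0,\ u^2v+uv^2,\ u^4v+uv^4),
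\]
so that \(\cT=\{u\wedge v:u,v\in F\}\).  This expression is additive in
each variable.  Hence \(u\wedge r+u\wedge(r+v)=u\wedge v\), that is,
\begin{equation}
\label{eq:four}
        h(r)+h(r+u)+h(r+v)+h(r+u+v)=u\wedge v.
\end{equation}

\begin{lemma}[Three columns]
\label{lem:three}\leavevmode
\begin{enumerate}
\item A syndrome with first coordinate \(r\) is a sum of three columns if
and only if it lies in \(h(r)+\cT\).
\item Every \(\bfa\in\cZ\setminus\cT\) has \(\ell(\bfa)\geq5\).
\item We have \(|\cT|\leq1+(q-1)(q-2)/6<|\cZ|/2\).  Thus for each
\(\bfa\in\cZ\) there is \(\bfb\) with
\(\bfb,\bfa+\bfb\in\cZ\setminus\cT\).
\end{enumerate}
\end{lemma}

\begin{proof}
Three locators with sum \(r\) have the form \(r+u,r+v,r+u+v\), and four
locators with sum zero have the form \(r,r+u,r+v,r+u+v\).  So
\eqref{eq:four} gives (1) and (2).  A nonzero value \(u\wedge v\) depends
only on the two-dimensional binary subspace spanned by \(u\) and \(v\),
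and counting these subspaces gives (3).
\end{proof}

Call a syndrome a \emph{conjugate pair} if it equals \(h(x)+h(x^q)\) for
some \(x\in\F_{q^2}\setminus F\).  The next lemma is a form of the
classification of Charpin, Helleseth, and Zinoviev~\cite{CHZ}; see
also~\cite{HB,GV}.  We include a short character-sum proof.

\begin{lemma}[Four columns]
\label{lem:four}
Let \(m\geq10\).  Every syndrome outside \(\cZ\) is a sum of four columns
or a conjugate pair.
\end{lemma}

\begin{proof}
Multiplying all locators by an element of \(F^*\) preserves both
alternatives.  We may therefore take the syndrome to be
\(\bfa=h(1)+(0,\alpha,\beta)\).  Put \(\kappa\eqdef\beta+\alpha^2+\alpha\),
and note that
\begin{equation}
\label{eq:pair}
        h(x)+h(x+1)=h(1)+(0,\ x^2+x,\ x^4+x).
\end{equation}
If \(\kappa=0\), a root of \(x^2+x=\alpha\) exhibits \(\bfa\) as a sum of
two columns or as a conjugate pair.  Assume now that \(\kappa\neq0\).

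We first find \(y\in F\setminus\F_2\) such that, with \(s\eqdef y^2+y\),
\begin{equation}
\label{eq:traces}
        \tr(\kappa/s^3)=0,\qquad
        \tr(\kappa y^2/s^3)=0,\qquad
        \tr(\kappa/s)=\tr(\alpha).
\end{equation}
By orthogonality, the number \(N\) of such \(y\) satisfies
\[
        8N=q-2+\sum_c\pm\sum_{y\in F\setminus\F_2}
        (-1)^{\tr(\kappa c(y)^2/s^3)},
\]
where \(c\) runs over the seven nonzero binary combinations of
\(1,y,y^2+y\).  The function \(\kappa c^2/s^3\) has poles only at \(0\)
or \(1\), as follows.
\[
\begin{array}{c|cccc}
 c&1,\ y^2+y+1&y,\ y+1&y^2,\ y^2+1&y^2+y\\ \hline
 \text{pole orders}&3,3&1,3&3&1,1\\
 \text{constant in \eqref{eq:weil}}&6&4&2&2
\end{array}
\]
The seven constants add up to \(26\), and each inner sum omits at most two
terms of \eqref{eq:weil}.  Hence \(8N\geq q-16-26\sqrt q\), which is
positive for \(q\geq2^{10}\).

Fix \(y\) satisfying \eqref{eq:traces}.  Choose \(z\in F\) with
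\(z^2+z=\kappa/s^3\), and put \(w\eqdef sz\).  Then \(sw(s+w)=\kappa\) and
\(\tr(w)=\tr(y^2z+y^2z^2)=0\), so \(w=v^2+v\) for some \(v\in F\).  Write
\(y\wedge v=(0,e,f)\).  Expanding in \(y\) and \(v\) gives
\[
        sw=e+yv+(yv)^2,\qquad \kappa=sw(s+w)=f+e^2+e.
\]
By the first identity,
\(\tr(e)=\tr(sw+w^2)=\tr(\kappa/s)=\tr(\alpha)\), so \(\alpha+e=x^2+x\)
for some \(x\in F\).  By the second,
\(\beta+f=(\alpha+e)^2+(\alpha+e)=x^4+x\).  Thus \eqref{eq:pair} gives
\[
        \bfa=h(x)+\bigl(h(x+1)+y\wedge v\bigr),
\]
and the bracket is a sum of three columns by Lemma~\ref{lem:three}.
\end{proof}

\subsection{Reduction to three translates}

The first assertion below recovers the lower bound of~\cite{YS}.

\begin{lemma}[Necessity]
\label{lem:necessity}
We have \(R_2(C_m)\geq8\).  If \(\bfa,\bfb,\bfa+\bfb\in\cZ\setminus\cT\)
and \(d_2(\bfa,\bfb)\leq8\), then
\(\cT\cap(\cT+\bfa)\cap(\cT+\bfb)\neq\varnothing\).
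\end{lemma}

\begin{proof}
Let \(\bfa,\bfb,\bfa+\bfb\in\cZ\setminus\cT\); such pairs exist by
Lemma~\ref{lem:three}(3).  Choose \(E,G\subseteq F^*\) with column sums
\(\bfa,\bfb\) and \(|E\cup G|=d_2(\bfa,\bfb)\).  The union of any two of
the disjoint sets
\[
        E\cap G,\qquad E\setminus G,\qquad G\setminus E
\]
has column sum \(\bfa\), \(\bfb\), or \(\bfa+\bfb\).  So the three sets
have the same locator sum \(r\), and any two contain at least five
elements together.  This gives \(2|E\cup G|\geq15\).  If \(|E\cup G|=8\),
each set has at most three elements.  Their column sums have the form
\(h(r)+\bft\), \(h(r)+\bft+\bfa\), \(h(r)+\bft+\bfb\), and
Lemma~\ref{lem:three}(1) gives \(\bft,\bft+\bfa,\bft+\bfb\in\cT\).
\end{proof}

\begin{proposition}[Sufficiency]
\label{prop:reduction}
Assume \(\PP(m)\).
\begin{enumerate}
\item Every syndrome is a sum of five columns, and
\(d_2(\bfa,\bfb)\leq8\) whenever one of \(\bfa,\bfb,\bfa+\bfb\) lies
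in~\(\cZ\).
\item If the conclusion of Lemma~\ref{lem:four} also holds for \(m\), then
\(R_2(C_m)=8\).
\end{enumerate}
\end{proposition}

\begin{proof}
(1) If one of \(\bfa,\bfb,\bfa+\bfb\) lies in \(\cZ\), the other two have
the same first coordinate.  So we may write \(\bfa=h(r)+\bfa'\) and
\(\bfb=h(r)+\bfb'\) with \(\bfa',\bfb'\in\cZ\).

Suppose that none of \(\bfa',\bfb',\bfa'+\bfb'\) lies in \(\cT\).  Then
\(\PP(m)\) provides \(\bft=u\wedge v\) with
\(\bft+\bfa',\bft+\bfb'\in\cT\), and \eqref{eq:four} gives
\begin{align*}
 \bfa&=h(r+u)+h(r+v)+\bigl(h(r+u+v)+\bft+\bfa'\bigr),\\
 \bfb&=h(r+u)+h(r+v)+\bigl(h(r+u+v)+\bft+\bfb'\bigr).
\end{align*}
Each bracket is a sum of three columns.  Hence \(\ell(\bfa)\leq5\) and
\(d_2(\bfa,\bfb)\leq2+3+3\).

By Lemma~\ref{lem:three}, every syndrome either occurs as \(\bfa\) in the
preceding paragraph or is a sum of three columns.  So \(\ell\leq5\) on
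\(F^3\).  Finally, if one of \(\bfa',\bfb',\bfa'+\bfb'\) lies in \(\cT\),
then one of \(\bfa,\bfb,\bfa+\bfb\) is a sum of three columns, and
\(d_2(\bfa,\bfb)\leq3+5\).

(2) By (1) and Lemma~\ref{lem:necessity}, it suffices to prove
\(d_2(\bfa,\bfb)\leq8\) when \(\bfa,\bfb,\bfa+\bfb\notin\cZ\).  By the BCH
bound for \(C_{2m}\), no nonempty set of at most six elements of
\(\F_{q^2}^*\) has column sum zero.  Distinct conjugate pairs use disjoint
sets \(\{x,x^q\}\), so \(\bfa,\bfb,\bfa+\bfb\) are not all conjugate
pairs.  We may thus assume \(\ell(\bfb)\leq4\).  We are done unless
\(\ell(\bfb)=4\) and \(\ell(\bfa)=5\), in which case \(\bfa\) is a
conjugate pair.

Following the idea used in~\cite{EZ} for this case, choose one of the four
distinct nonzero locators of \(\bfb\), say \(z\), that differs from the
first coordinate of \(\bfa\).  Then \(\bfa+h(z)\notin\cZ\).  This syndrome
is not a conjugate pair, since otherwise five elements of \(\F_{q^2}^*\)
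would have column sum zero.  It is therefore a sum of four columns.  The
span of these and the four columns of \(\bfb\) contains \(\bfa\) and
\(\bfb\).
\end{proof}

\section{An algebraic proof for \texorpdfstring{\(m\geq17\)}{m >= 17}}
\label{sec:large}

Let \(\bfa_i=(0,\alpha_i,\beta_i)\), \(i=1,2,3\), be distinct elements of
\(\cZ\).  We look for \(\bft=(0,e,x)\) with \(\bft+\bfa_i\in\cT\) for
every \(i\).

\subsection{The fixed coordinate and its three cubics}

Consider a cubic \(y^3+py+e\) in characteristic two, with \(e\neq0\).  Its
roots are \(u\), \(v\), and \(w=u+v\), where \(e=uv(u+v)\) and
\(p=u^2+uv+v^2\).  They are distinct because \(e\neq0\), and
\begin{equation}
\label{eq:cubic}
        u\wedge v=(0,e,pe).
\end{equation}
We also need the classical quadratic resolvent
\[
        z\eqdef\frac{u^2v+v^2w+w^2u}{e}=\frac{u^3+u^2v+v^3}{e}.
\]
Even permutations of the roots fix \(z\), and odd ones send it to \(z+1\).
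Since \((u^3+u^2v+v^3)(u^3+uv^2+v^3)=p^3+e^2\), we have
\(z^2+z=1+p^3/e^2\).

Now fix \(e\in F\setminus\{\alpha_1,\alpha_2,\alpha_3\}\), put
\(e_i\eqdef e+\alpha_i\), and let \(x\) be an indeterminate.  The cubics
\[
        f_i(y)\eqdef y^3+\frac{x+\beta_i}{e_i}\,y+e_i
        \qquad(i=1,2,3)
\]
have resolvents \(z_i\) satisfying
\begin{equation}
\label{eq:resolvent}
        z_i^2+z_i=1+\frac{(x+\beta_i)^3}{e_i^5}.
\end{equation}

\begin{lemma}[Choice of the fixed coordinate]
\label{lem:choice}
For all but at most \(28\) values \(e\in F\), each of the seven sums
\(z_J\eqdef\sum_{i\in J}z_i\), \(\varnothing\neq J\subseteq\{1,2,3\}\),
generates a quadratic extension of \(\Fb(x)\) of genus at most one.
\end{lemma}

\begin{proof}
By \eqref{eq:resolvent}, \(z_J^2+z_J\) is a polynomial in \(x\) of degree
at most three, and its coefficient of \(x^3\) is
\(\sum_{i\in J}(e+\alpha_i)^{-5}\).  Suppose that some value occurs an odd
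number of times among the \(\alpha_i\) with \(i\in J\).  Then this
coefficient, as a rational function of \(e\), has a pole and so is
nonzero.  Its numerator has degree at most \(5(|J|-1)\).  Away from its
zeros, (F2) gives a quadratic extension of genus one.

Otherwise \(J=\{i,j\}\) and \(\alpha_i=\alpha_j\), so
\(\delta\eqdef\beta_i+\beta_j\neq0\).  With \(\lambda^2=\delta/e_i^5\), we
get
\[
        (z_J+\lambda x)^2+(z_J+\lambda x)
        =\lambda(1+\delta\lambda)x+\text{constant}.
\]
This is a quadratic extension of genus zero unless \(e_i^5=\delta^3\),
which again excludes at most five values.  Counting also the values
\(e=\alpha_i\), we exclude at most \(3+3\cdot5+10=28\).
\end{proof}

\subsection{The simultaneous splitting cover}

\begin{proposition}[Degree and genus]
\label{prop:cover}
Choose \(e\) as in Lemma~\ref{lem:choice}, and let \(L\) be the splitting
field of \(f_1f_2f_3\) over \(F(x)\).  Then \([L:F(x)]=216\), the full
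constant field of \(L\) is \(F\), and \(g(L)\leq163\).
\end{proposition}

\begin{proof}
Put \(\overline L\eqdef L\Fb\) and \(K\eqdef\Fb(x,z_1,z_2,z_3)\), and let
\(G\subseteq S_3^3\) be the Galois group of \(\overline L/\Fb(x)\).
Lemma~\ref{lem:choice} and (F3) give
\[
        [K:\Fb(x)]=8,\qquad g(K)\leq7.
\]
In particular, all eight patterns of signs occur in \(G\).  Take an
element that is odd in the \(i\)-th factor only.  Its cube is a
transposition in that factor and the identity in the others.  Moreover,
\(G\) is transitive on the roots of \(f_i\), because \(f_i(y)=0\)
expresses \(x=\beta_i+e_iy^2+e_i^2/y\) as a rational function of degree
three.  By conjugation, \(G\) contains all transpositions of each factor,
so \(G=S_3^3\).  Hence
\(216=[\overline L:\Fb(x)]\leq[L:F(x)]\leq216\), which proves the first
two assertions.

The extension \(\overline L/K\) has group \(A_3^3\), and we claim that it
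is unramified.  Let \(\sigma\in A_3^3\) belong to the inertia group of a
place.  It is enough to show that \(\sigma\) fixes a root of each \(f_i\),
since a nontrivial element of \(A_3\) fixes none.  Above a finite value of
\(x\), the roots of \(f_i\) are integral and have distinct residues,
because \(e_i\neq0\).  So \(\sigma\) fixes all of them.  At infinity,
\[
        \frac{e_i}{x+\beta_i}\,f_i(y)\equiv y\pmod{x^{-1}}.
\]
By Hensel's lemma \(f_i\) has a root in the completion \(\Fb((x^{-1}))\),
and \(\sigma\) fixes that root.  This proves the claim, and
Riemann--Hurwitz gives
\[
        g(L)-1=27\bigl(g(K)-1\bigr)\leq162.\qedhere
\]
\end{proof}

\subsection{From a rational place to covering radius eight}

\begin{theorem}[Exact radius for \(m\geq17\)]
\label{thm:large}
Let \(m\geq17\).  Any three translates of \(\cT\) in \(\cZ\) have a common
point, and \(R_2(C_m)=8\).
\end{theorem}

\begin{proof}
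Take \(e\) and \(L\) as above.  Since \(\sqrt q>362\), (F1) shows that
\(L\) has at least
\[
        q+1-326\sqrt q>362\cdot36>216
\]
rational places.  At most \(216\) places lie above infinity, so some
rational place lies above a value \(x_0\in F\).  Reducing the roots at
this place shows that all three cubics split over \(F\) when \(x=x_0\).
By \eqref{eq:cubic},
\[
        (0,e,x_0)+\bfa_i=(0,\ e_i,\ x_0+\beta_i)\in\cT\qquad(i=1,2,3).
\]
The choice \((\bfa_1,\bfa_2,\bfa_3)=(\bzero,\bfa,\bfb)\) gives \(\PP(m)\).
Lemma~\ref{lem:four} and Proposition~\ref{prop:reduction} finish the
proof.
\end{proof}

\section{The finite range}
\label{sec:finite}

\subsection{The case \texorpdfstring{\(m=5\)}{m = 5}}

Here syndromes can be treated as symmetric matrices, as in the
Reed--Muller decoding of Seroussi and Lempel~\cite{SL}.  We use Albert's
normal forms~\cite{Albert} for a binary symmetric matrix of rank \(k\).
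If its diagonal is nonzero, it is a sum of \(k\) matrices \(uu^\T\).  If
its diagonal is zero, then \(k\) is even and it is a sum of \(k/2\)
matrices \(uv^\T+vu^\T\).

\begin{proposition}[Length \(31\)]
\label{prop:five}
We have \(R_2(C_5)=8\).
\end{proposition}

\begin{proof}
Identify \(F\) with \(\F_2^5\).  The binary coordinates of \(h(u)\) are
polynomials of degree at most two without constant term, so \(h(u)\) is a
linear function of \(uu^\T\).  This linear map from symmetric
\(5\times5\) matrices onto \(F^3\) is bijective, as both spaces have
dimension \(15\).  Under it, \(\cZ\) consists of the matrices with zero
diagonal, and \(\cT\) of those among them with rank at most two.  Every
symmetric matrix of rank at most three is thus a sum of three columns.

The column space of a symmetric matrix \(A\) carries the nondegenerate
form \(\langle Ax,Ay\rangle_A\eqdef x^\T Ay\).  Suppose that \(u=Ax\) and
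\(v=Ay\) have Gram matrix
\(\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)\) or
\(\left(\begin{smallmatrix}1&0\\0&1\end{smallmatrix}\right)\).  Then
\(A+uv^\T+vu^\T\) or \(A+uu^\T+vv^\T\), respectively, annihilates \(x\),
\(y\), and \(\ker A\).  Its rank is therefore at most
\(\operatorname{rank}A-2\).

We first prove \(\PP(5)\).  Matrices \(A,B\in\cZ\setminus\cT\) have rank
four, so their column spaces share a three-dimensional subspace \(S\).
Both forms are alternating.  Neither vanishes on \(S\), since totally
isotropic subspaces have dimension at most two.  Each is therefore nonzero
on four of the seven planes in \(S\), namely those not containing its
radical on \(S\).  As \(4+4>7\), there are \(u,v\) with
\(\langle u,v\rangle_A=\langle u,v\rangle_B=1\).  Then \(uv^\T+vu^\T\)
lies in \(\cT\cap(\cT+A)\cap(\cT+B)\).

By Lemma~\ref{lem:necessity} and Proposition~\ref{prop:reduction}(1), it
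remains to prove \(d_2(A,B)\leq8\) when \(A,B,A+B\) have nonzero
diagonals.  If two of them are singular, then \(4+4\) columns suffice.  So
we may assume that \(A\) and \(B\) are invertible.  The maps
\(\lambda_A(u)\eqdef\langle u,u\rangle_A\) and
\(\lambda_B(u)\eqdef\langle u,u\rangle_B\) are linear.  They are nonzero,
because a nondegenerate form in odd dimension is not alternating.

At least eight vectors \(u\) satisfy \(\lambda_A(u)=\lambda_B(u)=1\).  For
at most four of them does \(\langle u,\cdot\rangle_A\) or
\(\langle u,\cdot\rangle_B\) belong to \(\{\lambda_A,\lambda_B\}\); choose
one of the others.  The sum
\(\langle u,\cdot\rangle_A+\langle u,\cdot\rangle_B\) vanishes at \(u\),
so it also differs from \(\lambda_A\) and \(\lambda_B\).  Hence neither
\(\lambda_A\) nor \(\lambda_B\) vanishes identically on
\[
        \{v:\langle u,v\rangle_A=\langle u,v\rangle_B=0\}.
\]
A vector space is not a union of two proper subspaces, so some \(v\) in
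this space has \(\lambda_A(v)=\lambda_B(v)=1\).  Adding \(uu^\T+vv^\T\) to
either \(A\) or \(B\) leaves rank at most three, and
\(d_2(A,B)\leq2+3+3\).
\end{proof}

\subsection{The cases \texorpdfstring{\(6\leq m\leq16\)}{6 <= m <= 16}}

For \(m\geq8\), exactly \(4(q^2-1)/3\) syndromes have \(\ell\geq5\)
\cite[Theorem~1]{CHZ}.  We use this published count only in the next
lemma, whose counting argument also appears in~\cite[Section~2]{EZ}.

\begin{lemma}[Four columns for \(m=8,9\)]
\label{lem:eight-nine}
The conclusion of Lemma~\ref{lem:four} holds for \(m=8,9\).
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:three}, at least \((q-1)(5q+8)/6\) elements of \(\cZ\)
have \(\ell\geq5\).  By the BCH bound for \(C_{2m}\), there are
\(q(q-1)/2\) distinct conjugate pairs, all with \(\ell\geq5\), and they
lie outside \(\cZ\).  The two numbers add up to \(4(q^2-1)/3\), so no
other syndrome has \(\ell\geq5\).
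\end{proof}

The following two statements are \emph{not} proved here and are not used
in Theorem~\ref{thm:main}.  They are results of the exhaustive
computations reported in~\cite[Appendix~B]{EZ}.
\begin{enumerate}
\item[(C1)] For \(m=6,7\), every pair of syndromes has \(d_2\leq8\).
\item[(C2)] For \(8\leq m\leq16\), one has \(d_2(\bfa,\bfb)\leq8\)
whenever \(\bfa,\bfb,\bfa+\bfb\in\cZ\setminus\cT\).
\end{enumerate}
By Lemma~\ref{lem:necessity} and Proposition~\ref{prop:reduction}(1),
statement (C2) says exactly that \(\PP(m)\) holds for \(8\leq m\leq16\).

\section{Proof of the main theorem and outlook}
\label{sec:end}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part~(1) combines Proposition~\ref{prop:five} and
Theorem~\ref{thm:large}.  In part~(2), necessity is
Lemma~\ref{lem:necessity}.  Sufficiency is
Proposition~\ref{prop:reduction}(2), whose extra hypothesis holds by
Lemma~\ref{lem:four} for \(m\geq10\) and by Lemma~\ref{lem:eight-nine} for
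\(m=8,9\).
\end{proof}

Together with (C1), (C2), and the lower bound in
Lemma~\ref{lem:necessity}, Theorem~\ref{thm:main} gives \eqref{eq:EZ} for
every \(m\geq5\).  Removing the computer entirely would require a direct
proof of \(\PP(m)\) for \(6\leq m\leq16\), since this property is
necessary.  Our curve does not provide one: the estimate
\(q+1-326\sqrt q\) is already negative at \(q=2^{16}\).

\begin{thebibliography}{99}

\bibitem{Albert}
A. A. Albert, Symmetric and alternate matrices in an arbitrary field.~I,
Trans. Amer. Math. Soc. 43 (1938), 386--436.

\bibitem{AM}
E. F. Assmus, Jr., H. F. Mattson, Jr., Some 3-error-correcting BCH codes
have covering radius 5, IEEE Trans. Inform. Theory 22 (1976), 348--349.

\bibitem{BZ}
Z. V. Belinsky, A. L. Zabokritskiy (Yohananov), Asymptotically tight
bounds for generalized covering radii of binary primitive BCH codes at all
higher orders, arXiv:2608.23833 (2026).

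\bibitem{CHZ}
P. Charpin, T. Helleseth, V. A. Zinoviev, The coset distribution of
triple-error-correcting binary primitive BCH codes, IEEE Trans. Inform.
Theory 52 (2006), 1727--1732.

\bibitem{Cohen}
S. D. Cohen, The length of primitive BCH codes with minimal covering
radius, Des. Codes Cryptogr. 10 (1997), 5--16.

\bibitem{EFS}
D. Elimelech, M. Firer, M. Schwartz, The generalized covering radii of
linear codes, IEEE Trans. Inform. Theory 67 (2021), 8070--8085.

\bibitem{EZ}
I. B. Essayag, A. L. Zabokritskiy (Yohananov), The exact second
generalized covering radius of binary primitive triple-error-correcting
BCH codes, arXiv:2608.07215 (2026).

\bibitem{GS}
A. Garcia, H. Stichtenoth, Elementary abelian \(p\)-extensions of
algebraic function fields, Manuscripta Math. 72 (1991), 67--79.

\bibitem{GV}
G. van der Geer, M. van der Vlugt, The coset weight distributions of
certain BCH codes and a family of curves, Enseign. Math. (2) 48 (2002),
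3--21.

\bibitem{Hel}
T. Helleseth, All binary 3-error-correcting BCH codes of length \(2^m-1\)
have covering radius 5, IEEE Trans. Inform. Theory 24 (1978), 257--258.

\bibitem{HB}
J. A. van der Horst, T. Berger, Complete decoding of
triple-error-correcting binary BCH codes, IEEE Trans. Inform. Theory 22
(1976), 138--147.

\bibitem{OO}
F. \"Ozbudak, \.I. \"Ozt\"urk, On the second generalized covering radius
for binary primitive triple-error-correcting BCH codes, Des. Codes
Cryptogr. 94 (2026), Article 165.

\bibitem{SL}
G. Seroussi, A. Lempel, Maximum likelihood decoding of certain
Reed--Muller codes, IEEE Trans. Inform. Theory 29 (1983), 448--450.

\bibitem{Sti}
H. Stichtenoth, Algebraic Function Fields and Codes, 2nd ed., Springer,
2009.

\bibitem{XYZ}
M. Xiong, C. H. Yip, F. Zullo, Asymptotic bounds on generalized covering
radii of binary primitive BCH codes, arXiv:2608.30961 (2026).

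\bibitem{YS}
L. Yohananov, M. Schwartz, The second generalized covering radius of
binary primitive double-error-correcting BCH codes, Finite Fields Appl.
107 (2025), 102648.

\end{thebibliography}

\end{document}
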